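\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\lest}{\le_{\rm st}}

\begin{document}
\title{The Approximability of File Latency in\\ Erasure-Coded Wireless Data Centers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An erasure-coded file is downloaded as $k$ chunks from different servers, and its latency is that of the slowest chunk. Under probabilistic scheduling this latency has no known closed form, so existing designs optimize upper bounds or individual queuing delays. This paper determines, up to a factor $\sqrt{\log k}$, how well the mean file latency itself can be minimized in polynomial time. Let $R$ bound the ratio between the channel qualities of different files at a server. We show that one linear program yields a policy within a factor $\cO(R\sqrt k)$ of the best probabilistic policy, for arbitrary placements and fading distributions and at every stabilizable load. We also show that beating a factor of order $R\sqrt{k/\log k}$ is NP-hard. Both statements extend to joint power allocation and scheduling when the algorithm receives a constant factor more bandwidth. For codes with $r$ parity chunks and fixed $R$, the same program is an $\cO(r+\log k)$-approximation. Finally, a factor $k^{1/3-o(1)}$ is NP-hard even for exponential servers.
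\end{abstract}

\section{Introduction}
Storage systems use erasure codes to tolerate failures at a small cost in space. With an $(n,k)$ maximum distance separable (MDS) code, any $k$ of the $n$ servers that hold a file can deliver it. The scheduler must decide which $k$ to use. A request waits for the slowest of $k$ dependent queues, and it also adds to the delay of every other file that shares those queues.

Probabilistic scheduling, introduced in \cite{xiang} and surveyed in \cite{mono}, draws the $k$ servers from a fixed distribution for each file. The distributions are chosen in \cite{xiang} by optimizing a mean--variance upper bound on the latency. Tail bounds are treated in \cite{tail} by alternating minimization, which reaches a local optimum. For uniform routing over many identical servers, the latency is characterized asymptotically in \cite{wang}. Near-optimal policies for a homogeneous model with a central queue are given in \cite{sun}, where heterogeneous service is left open. For $k=1$ the problem is the static allocation of customer types to M/G/1 queues, whose structure is studied in \cite{borst}.

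Thomdapu and Rajawat \cite{source} carried probabilistic scheduling over to wireless data centers. Fading makes the service times non-exponential, and it makes them depend on the file, because different files are requested from different places. They maximize a rate utility under a delay constraint at each server, using a stochastic compositional method. Faster methods of this kind have since appeared \cite{csspa,yang}. Their guarantees require convex problems, and the constraints in \cite{source} concern single queues.

These works leave open how close an efficient algorithm can come to the smallest file latency. When service times do not depend on the file, replacing the slowest chunk by the sum over chunks gives a convex problem and loses a factor $k$. We know of no better guarantee for heterogeneous systems and of no hardness of approximation result.

We show that the best possible factor in the model of \cite{source} is $R\sqrt k$, up to $\cO(\sqrt{\log k})$, where $R$ is a near--far ratio defined below. The algorithm is a linear program in which every chunk reserves idle time on its server. Its analysis needs a lower bound on the latency of dependent queues with arbitrary service laws. We obtain one by combining the comparison with deterministic arrivals from \cite{bms} with a standard random walk inequality \cite{fkz}. The hardness proof turns the known benefit of separating short jobs from long ones \cite{borst,sita} into a satisfiability problem.

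Sec.~\ref{model} sets up the model and the latency objective. Sec.~\ref{alg} gives the algorithm and its guarantees, Sec.~\ref{hard} gives the hardness results, and Sec.~\ref{concl} lists what remains open. All proofs are in the appendices.

\section{System Model and Problem Formulation}\label{model}
The data center has $M$ servers, which transmit over orthogonal channels, and it stores $N$ files.

\subsection{Coding}
File $i$ uses an $(n_i,k_i)$ MDS code, with one chunk on each server of a given set $\cS_i$ of size $n_i$. We put
\[
k=\max_i k_i,\qquad r=\max_i\,(n_i-k_i).
\]
At a server $j$, sums and minima over $i$ range over the files with $j\in\cS_i$.

\subsection{Policy}
Requests for the files form independent Poisson processes with rates $\lambda_i>0$. A policy gives each file a distribution $P_i$ on the $k_i$-subsets of $\cS_i$. Each request independently draws $\cA\sim P_i$ and asks every server in $\cA$ for its chunk. Let $\pi_{ij}=\Pb(j\in\cA)$. Any marginals $\pi_{ij}\in[0,1]$ with $\sum_j\pi_{ij}=k_i$ can be realized by systematic sampling \cite{madow}, using at most $n_i+1$ sets.

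\subsection{Queuing Model}
Each server runs a FIFO queue. A chunk of file $i$ occupies server $j$ for the time
\[
X_{ij}=\frac{L}{B_j\log_2(1+p_j\xi_{ij})},
\]
where $L$ is the chunk length, $B_j$ the bandwidth, $p_j$ the power and $\xi_{ij}$ the channel gain. The gains are independent across chunks. With $m_{ij}=\E X_{ij}$ and $v_{ij}=\E X_{ij}^2$, define
\begin{equation}\label{loads}
\Lambda_j=\sum_i\lambda_i\pi_{ij},\quad
\rho_j=\sum_i\lambda_i\pi_{ij}m_{ij},\quad
\phi_j=\frac{\Lambda_j}{1-\rho_j},\quad
w_j=\frac{\sum_i\lambda_i\pi_{ij}v_{ij}}{2(1-\rho_j)}.
\end{equation}
The policy is stable if every $\rho_j<1$. The stationary workloads $W_j$ are then dependent random variables, and $\E W_j=w_j$ by the Pollaczek--Khinchin (P-K) formula. The quantity $1/\phi_j$ is the mean idle time of server $j$ per chunk served.

\subsection{Problem Formulation}
A request for file $i$ sent to $\cA$ has mean latency
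\[
T_i(\cA)=\E\max_{j\in\cA}\,(W_j+X_{ij}),
\]
where the $X_{ij}$ are independent of the workloads. We seek
\begin{equation}\label{prob}
D^\star=\inf_{\{P_i\}}D,\qquad D=\sum_i\lambda_i\sum_{\cA}P_i(\cA)\,T_i(\cA),
\end{equation}
with $D=\infty$ for unstable policies. Up to the constant $\sum_i\lambda_i$, $D$ is the exact mean file latency. The powers in \eqref{prob} are given. We write $D^\star_{\rm joint}$ for the infimum when they are also chosen, subject to $\sum_jp_j\le P$.

\section{Latency Minimization by Reserving Idle Time}\label{alg}
\subsection{Assumptions}
Service times are positive and have finite second moments, as the P-K formula requires. Their laws are known and otherwise arbitrary, and some policy is stable.

The \emph{near--far ratio} is a number $R\ge1$ such that $X_{ij}\lest RX_{i'j}$ for any two files stored on the same server, where $\lest$ is the stochastic order. No relation between different servers is needed. If $\xi_{i'j}\lest R\xi_{ij}$ for all such files, then the condition holds at every power, since $\log(1+Rx)\le R\log(1+x)$. The basic model of \cite{xiang} is the case $R=1$.

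Let $X_j$ have the tail $\Pb(X_j>t)=\min_i\Pb(X_{ij}>t)$, so that $X_j\lest X_{ij}\lest RX_j$. Put
\[
m_j=\E X_j,\quad v_j=\E X_j^2,\quad a_{ij}(z)=\E(X_{ij}-z)_+,\quad b_j(z)=\E\big[(X_j-z)_+^2\big].
\]
For statements about running time, $\lambda_i,m_{ij},v_{ij}$ are rational, and $a_{ij},b_j$ can be evaluated in time polynomial in the input size and the number of digits requested. This covers finitely supported and exponential service times with rational parameters.

\subsection{Proposed Algorithm}
Let $\mathcal G=\{2^{-H},2^{-H+1},\dots,2^H\}$, where $H$ is polynomial in the input size (Lemma~\ref{relax}). A \emph{level} $z\in\mathcal G$ is a latency target for a request. A \emph{mode} $c=(\phi,\omega)\in\mathcal G^2$ of server $j$ stands for the promise that $\phi_j\le\phi$ and $2w_j\le\omega$. We relax the problem by letting a server divide itself among modes.

The variables are nonnegative. The share of server $j$ in mode $c$ is $y_{jc}$. A request for file $i$ has level $z$ with probability $s_{iz}$. With probability $x_{izjc}$ it has level $z$ and uses server $j$ in mode $c$; this variable exists only if $j\in\cS_i$ and $\omega\le z$. Writing $x_{ijc}=\sum_zx_{izjc}$, the program is
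\begin{subequations}\label{lp}
\begin{align}
\min\ \ &\Phi=\sum_i\lambda_i\Big[\sum_z zs_{iz}+\sum_{z,j,c}x_{izjc}\big(a_{ij}(z)+\phi\, b_j(z)\big)\Big]\label{obj}\\
\text{s.t.}\ \ &\sum_zs_{iz}=1,\qquad \sum_{j,c}x_{izjc}=k_is_{iz},\qquad\sum_cx_{izjc}\le s_{iz},\label{route}\\
&\sum_cy_{jc}=1,\qquad\sum_i\lambda_ix_{ijc}\Big(m_{ij}+\frac1\phi\Big)\le y_{jc},\qquad\sum_i\lambda_ix_{ijc}\Big(m_{ij}+\frac{v_{ij}}\omega\Big)\le y_{jc},\label{cap}\\
&x_{ijc}\le y_{jc}.\label{link}
\end{align}
\end{subequations}
In \eqref{cap} a chunk pays for its service time and for the idle time that its mode needs. Algorithm~\ref{algo} keeps the routing of the solution and discards the modes.

\begin{algorithm}[h]
\caption{Scheduling by idle time reservation}\label{algo}
\begin{algorithmic}[1]
\STATE Solve \eqref{lp}.
\FOR{each request for a file $i$}
\STATE Draw a level $z$ with probability $s_{iz}$.
\STATE Draw $\cA$ by systematic sampling with marginals $\sum_cx_{izjc}/s_{iz}$, and send the request to $\cA$.
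\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Performance Analysis}
Unless stated otherwise, the constants in $\cO(\cdot)$ and $\Omega(\cdot)$ are absolute.

\begin{theorem}\label{main}
Algorithm~\ref{algo} computes in polynomial time a stable policy with
\[
D\le \cO\Big(\min\big\{R\sqrt k,\ R^4(r+\ln 2k)\big\}\Big)\,D^\star .
\]
\end{theorem}

The factor does not depend on $N$, $M$, the variability of the fading or the distance from the capacity boundary. No extra resources are used. For fixed $R$, the second bound is logarithmic for wide codes with a bounded number of parities.

The proof is in Appendix~\ref{appA}. We first show that the optimum of \eqref{lp} is at most $43D^\star$. Discarding the modes harms the chunks that were promised a fast mode on a server that is mostly slow. The promised waiting times of all chunks add up to at most $k\Phi$, and the harm is bounded by $R$ times the geometric mean of this total and $\Phi$. For the second bound, we charge the harm to the at most $r$ servers that each request skips.

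The powers can be optimized as well.

\begin{theorem}\label{joint}
Suppose that the near--far ratio is $R$ at every power. There is an absolute constant $\beta$ and a randomized algorithm that finds, in expected polynomial time, a policy and powers with $\sum_jp_j\le P$ such that
\[
D\le\cO(R\sqrt k)\,D^\star_{\rm joint}.
\]
Here $D$ is evaluated with bandwidths $\beta B_j$, and $D^\star_{\rm joint}$ with bandwidths $B_j$.
\end{theorem}

The proof is in Appendix~\ref{appB}. One may also average these powers with any other feasible allocation and double $\beta$. Every link is then at least as fast as under either allocation. The latency guarantee can therefore be added to a solution of \cite{source} without lowering its rate utility.

\section{Hardness of Approximation}\label{hard}
The next two results concern algorithms that either estimate the optimum or output a policy as an explicit list. They have content when the stated factor exceeds one. In both, $c_0>0$ is an absolute constant.

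\begin{theorem}\label{fading}
For all integers $k,R\ge1$, it is NP-hard to approximate \eqref{prob} within
\[
c_0R\sqrt{k/\ln 2k}.
\]
This holds with two-state fading and $r\le\max\{k,2\}$. For the joint problem, with the algorithm's bandwidths multiplied by any $\beta\ge1$, the same factor divided by $\beta^2$ is NP-hard.
\end{theorem}

The reduction, in Appendix~\ref{appC}, uses rare deep fades. Its good policies load each server to at most $1/4$, so the difficulty is already present in light traffic. Without deep fades, a polynomial loss still occurs in heavy traffic.

\begin{theorem}\label{expo}
For every $k\ge2$, it is NP-hard to approximate \eqref{prob} within $c_0k^{1/3}/\ln^2k$, even if $R=1$ and all service times are exponential.
\end{theorem}

The proof is in Appendix~\ref{appD}. Table~\ref{tab} collects the bounds.

\begin{table}[h]
\centering
\caption{Approximation factors for the mean file latency}\label{tab}
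\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|}\hline
Setting & Achieved & NP-hard\\\hline
General fading, given powers & $\cO(R\sqrt k)$ & $\Omega(R\sqrt{k/\ln2k})$\\\hline
Joint design, constant factor more bandwidth & $\cO(R\sqrt k)$ & $\Omega(R\sqrt{k/\ln2k})$\\\hline
Replication, $k=1$ & $\cO(R)$ & $\Omega(R)$\\\hline
$2\le r\le k$ parities, fixed $R$ & $\cO(r+\ln k)$ & $\Omega(\sqrt{r/\ln r})$\\\hline
Exponential servers, $R=1$ & $\cO(\sqrt k)$ & $\Omega(k^{1/3}/\ln^2k)$\\\hline
\end{tabular}
\end{table}

\section{Conclusion and Future Scope}\label{concl}
Unless $\mathrm P=\mathrm{NP}$, the best polynomial-time approximation factor for mean file latency under probabilistic scheduling is $R\sqrt k$, up to $\cO(\sqrt{\log k})$. A single linear program attains it without evaluating the fork-join latency.

Besides this logarithmic gap, two exponents are undetermined. For exponential servers the exponent of $k$ lies between $1/3$ and $1/2$, and in general the exponent of $r$ lies between $1/2$ and $1$. Our constants are large, so the results describe growth in $k$ and $R$ and give weak numerical guarantees for short codes. The benchmark is the best probabilistic policy with FIFO servers and known channel laws. Policies that observe the queues, and learning the laws from samples as in \cite{source}, are not covered.

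\appendices
\section{Proof of Theorem \ref{main}}\label{appA}
The first two lemmas show that \eqref{lp} is a relaxation up to a constant. The other three analyze the resulting policy.

\begin{lemma}\label{lower}
Consider a stable policy and a set $\cA$ with $P_i(\cA)>0$, and let $T=T_i(\cA)$. Then
\[
\max_{j\in\cA}w_j\le T,\qquad\sum_{j\in\cA}a_{ij}(2T)\le2T,\qquad\sum_{j\in\cA}\phi_jb_j(4T)\le16T.
\]
\end{lemma}
\begin{IEEEproof}
The first claim is immediate. Let $Z_j\ge0$ be any independent variables with $\E\max_jZ_j\le T$. For $t\ge2T$, Markov's inequality gives $\Pb(\max_jZ_j\le t)\ge1/2$. Considering the events that exactly one variable exceeds $t$, we get $\Pb(\max_jZ_j>t)\ge\frac12\sum_j\Pb(Z_j>t)$. Integration gives
\begin{equation}\label{indep}
\sum_j\E(Z_j-2T)_+\le2T.
\end{equation}
The choice $Z_j=X_{ij}$ proves the second claim.

For the third claim we pass to independent queues. Number the past chunks at server $j\in\cA$ backwards from time zero. Let chunk $l$ have age $\tau_{jl}$ and belong to file $I_{jl}$. Generate its service time as $Q_{I_{jl}j}(U_{jl})$, where $Q_{i'j}$ is the quantile function of $X_{i'j}$ and the $U_{jl}$ are independent uniform variables, independent of the requests and their routing. Then
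\[
W_j=\sup_{n\ge0}\Big(\sum_{l\le n}Q_{I_{jl}j}(U_{jl})-\tau_{jn}\Big),\qquad\tau_{j0}=0.
\]
Condition on the whole array $U$. Since $\E\tau_{jn}=n/\Lambda_j$, Jensen's inequality gives
\[
\E[W_j\mid U]\ge Z_j:=\sup_{n\ge0}\sum_{l\le n}Y_{jl},\qquad
Y_{jl}=\sum_{i'}\frac{\lambda_{i'}\pi_{i'j}}{\Lambda_j}Q_{i'j}(U_{jl})-\frac1{\Lambda_j}.
\]
The $Z_j$ are independent and $\E\max_jZ_j\le\E\max_jW_j\le T$, so \eqref{indep} applies to them.

Let $Y_j$ be an independent copy of $Y_{j1}$. Then $\E Y_j=-1/\phi_j$, $X_j-1/\Lambda_j\lest Y_j$, and $Z_j$ has the law of $(Z_j+Y_j)_+$. For $t\ge0$, splitting on the event $\{Z_j>t\}$ yields
\[
\E(Z_j-t)_+=\E(Z_j+Y_j-t)_+\ge\E(Z_j-t)_+-\frac{\Pb(Z_j>t)}{\phi_j}+\Pb(Z_j\le t)\,\E(Y_j-t)_+ .
\]
Thus $\Pb(Z_j>t)\ge\frac12\phi_j\E(Y_j-t)_+$ for $t\ge2T$. Integrating and using \eqref{indep},
\begin{equation}\label{shift}
\sum_{j\in\cA}\phi_j\,\E\big[(X_j-1/\Lambda_j-2T)_+^2\big]\le8T.
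\end{equation}

It remains to remove the shift $1/\Lambda_j$. With $\bar m=\rho_j/\Lambda_j$ we have $1/\Lambda_j=\bar m+1/\phi_j$ and $T\ge w_j\ge\phi_j\bar m^2/2$. Hence $\bar m\le\max\{2T,1/\phi_j\}$ and $1/\Lambda_j\le2T+2/\phi_j$. Apply the inequality $x^2\le(x-d)_+^2+2dx$, valid for $x,d\ge0$, with $x=(X_j-4T)_+$ and $d=2/\phi_j$. By \eqref{shift} and the second claim,
\[
\sum_{j\in\cA}\phi_jb_j(4T)\le8T+4\sum_{j\in\cA}\E(X_j-4T)_+\le16T.
\]
\end{IEEEproof}

\begin{lemma}\label{relax}
For a suitable $H$, polynomial in the input size, the optimum of \eqref{lp} is at most $43D^\star$.
\end{lemma}
\begin{IEEEproof}
Maximizing $\min_j(1-\rho_j)$ over the marginals is a linear program. An optimal vertex gives a stable policy with $D\le\sum_j(\Lambda_jw_j+\rho_j)\le2^{\rm poly}$, so $D^\star\le2^{\rm poly}$.

Take any policy with $D\le2D^\star$. By Cauchy--Schwarz, $kD\ge\Lambda_jw_j\ge\rho_j^2/(2(1-\rho_j))$, so $1/(1-\rho_j)\le\max\{2,8kD\}$. We can therefore fix a polynomial $H$ for which all $\phi_j$, $2w_j$ and $4T_i(\cA)$ are at most $2^H$. We also require $2^{-H}(1+k\max v_{ij})\le\min m_{ij}$.

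Put server $j$ entirely in the mode obtained by rounding $(\phi_j,2w_j)$ up to $\mathcal G^2$. Give a request $(i,\cA)$ the smallest level $z\ge4T$, where $T=T_i(\cA)$. For $j\in\cA$ we have $\omega\le\max\{4w_j,2^{-H}\}\le z$, and the constraints \eqref{route}--\eqref{link} follow from \eqref{loads}. Since $z\le8T$ and $\phi\le2\phi_j+2^{-H}$, Lemma~\ref{lower} bounds the cost of this request in \eqref{obj} by $8T+2T+32T+T$. Thus $\Phi\le43D$, and we take the infimum.
\end{IEEEproof}

\begin{lemma}\label{split}
For a stable policy and $h>0$, we can write $W_j=W_j'+W_j''$ with nonnegative terms such that
\[
\E W_j''=\frac{\sum_i\lambda_i\pi_{ij}\E[(X_{ij}-h)_+^2]}{2(1-\rho_j)},\qquad
\E\big[(W_j')^2\big]\le hw_j+2w_j^2 .
\]
Moreover, $\E\max_{j\in\cA}W_j'\le t\ln2k$ whenever $|\cA|\le k$ and $t\ge\max\{h,4w_j\}$ for all $j\in\cA$.
\end{lemma}
\begin{IEEEproof}
By the P-K representation, $W_j$ has the law of $\sum_{l=1}^G\zeta_l$. Here $G$ is geometric on $\{0,1,\dots\}$ with mean $\theta=\rho_j/(1-\rho_j)$, and the $\zeta_l$ are independent with density $\sum_i\lambda_i\pi_{ij}\Pb(X_{ij}>u)/\rho_j$. Take $W_j'=\sum_l\min\{\zeta_l,h\}$ and $W_j''=\sum_l(\zeta_l-h)_+$. Sampling these conditionally on $W_j$ realizes the decompositions of all servers on one probability space.

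The two moment statements follow from $\theta\E\zeta_1=w_j$ and $\E[G(G-1)]=2\theta^2$. Since $e^u-1\le2u$ on $[0,1]$,
\[
\E e^{W_j'/t}=\frac1{1-\theta\,(\E e^{\min\{\zeta_1,h\}/t}-1)}\le\frac1{1-2w_j/t}\le2 .
\]
Jensen's inequality now gives $\exp(\E\max_jW_j'/t)\le2k$.
\end{IEEEproof}

We need some notation for a point satisfying \eqref{route} and \eqref{cap}. For $y_{jc}>0$ let $\pi_{ij}(c)=x_{ijc}/y_{jc}$, and define $\Lambda_j(c),\rho_j(c),\phi_j(c),w_j(c)$ by using $\pi_{ij}(c)$ in \eqref{loads}. Constraint \eqref{cap} gives $\rho_j(c)<1$, $\phi_j(c)\le\phi$ and $2w_j(c)\le\omega$. The policy of Algorithm~\ref{algo} has $\pi_{ij}=\sum_cy_{jc}\pi_{ij}(c)$, so it is stable.

For the analysis, after drawing $z$ and $\cA$, draw a mode $c_j$ for each $j\in\cA$ with probability proportional to $x_{izjc}$. Let $\E_i$ denote expectation over these choices, and put
\[
\ell=z+\sum_{j\in\cA}\big(a_{ij}(z)+\phi_j(c_j)b_j(z)\big).
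\]
Then
\begin{equation}\label{promise}
\sum_i\lambda_i\E_i\ell\le\Phi,\qquad\phi_j(c_j)v_j\le2w_j(c_j)\le z\quad(j\in\cA).
\end{equation}
The request's own service times satisfy $\E\max_{j\in\cA}X_{ij}\le z+\sum_{j\in\cA}a_{ij}(z)\le\ell$.

\begin{lemma}\label{sqrt}
For any finite sets of positive levels and modes, a point satisfying \eqref{route} and \eqref{cap} yields a policy with $D\le(1+\frac32R\sqrt k)\,\Phi$.
\end{lemma}
\begin{IEEEproof}
Let $\Gamma_j=\sum_i\lambda_i\pi_{ij}\sqrt{v_{ij}}$ and $\gamma_j=\Gamma_j/(1-\rho_j)$, and define $\Gamma_j(c)$ from $\pi_{ij}(c)$ in the same way. Fix a request together with its level and modes, and apply Lemma~\ref{split} with $h=Rz$. For every file $i'$ on server $j$,
\[
\E\big[(X_{i'j}-Rz)_+^2\big]\le\min\{v_{i'j},R^2b_j(z)\}\le R\sqrt{v_{i'j}b_j(z)} .
\]
Hence $\E W_j''\le\frac R2\gamma_j\sqrt{b_j(z)}$. The same estimate at $z=0$ gives $w_j\le\frac R2\gamma_j\sqrt{v_j}$.

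Put $K=\sum_{j\in\cA}\gamma_j^2/\phi_j(c_j)$. Using $hw_j\le h^2/4+w_j^2$ and \eqref{promise} for the first sum below, and Cauchy--Schwarz for the second,
\[
\sum_{j\in\cA}\E\big[(W_j')^2\big]\le\frac{kR^2z^2}4+\frac34R^2zK,\qquad
\sum_{j\in\cA}\E W_j''\le\frac R2\sqrt{(\ell-z)K}.
\]
The square root of the first sum bounds $\E\max_jW_j'$. Since $\frac{\sqrt3}2\sqrt z+\frac12\sqrt{\ell-z}\le\sqrt\ell$,
\begin{equation}\label{one}
T_i(\cA)\le\Big(1+\frac{R\sqrt k}2\Big)\ell+R\sqrt{\ell K}.
\end{equation}

Chunks use server $j$ in mode $c$ at rate $y_{jc}\Lambda_j(c)$, and $\Lambda_j(c)/\phi_j(c)=1-\rho_j(c)$ when this rate is positive. Therefore
\begin{align*}
\sum_i\lambda_i\E_iK&\le\sum_j\gamma_j^2\sum_cy_{jc}(1-\rho_j(c))=\sum_j\frac{\Gamma_j^2}{1-\rho_j}\\
&\le\sum_{j,c}y_{jc}\frac{\Gamma_j(c)^2}{1-\rho_j(c)}\le\sum_{j,c}y_{jc}\Lambda_j(c)\,2w_j(c)\le k\Phi .
\end{align*}
The second line uses, in order, the joint convexity of $u^2/v$, Cauchy--Schwarz, and \eqref{promise}. Now average \eqref{one} and use $\sum_i\lambda_i\E_i\sqrt{\ell K}\le\sqrt{\Phi\cdot k\Phi}$.
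\end{IEEEproof}

\begin{lemma}\label{parity}
If \eqref{link} also holds, then $D\le(1+8R^4r+16R^3+64R^3\ln2k)\,\Phi$.
\end{lemma}
\begin{IEEEproof}
Now $\pi_{ij}(c)\in[0,1]$. Let $\bar z_i=\E_iz$, and let $\E_c$ average over the modes of server $j$ with weights $y_{jc}$. Put
\[
\theta_j=\frac{\rho_j}{1-\rho_j},\qquad\theta_j(c)=\frac{\rho_j(c)}{1-\rho_j(c)},\qquad F_j=\sum_i\lambda_im_{ij}\pi_{ij}(1-\pi_{ij}).
\]
We have $m_j\phi_j\le\theta_j\le Rm_j\phi_j$, and likewise in each mode. Also $\theta_j\le\E_c\theta_j(c)$ by convexity.

We first bound $\sum_jF_jw_j/m_j$. Suppressing $i$ and $j$,
\begin{align*}
\pi(1-\pi)\E_c\theta(c)&\le(1-\pi)\E_c[\theta(c)\pi(c)]+\pi\E_c[\theta(c)(1-\pi(c))]\\
&=2(1-\pi)\E_c[\theta(c)\pi(c)]-\mathrm{Cov}_c(\theta(c),\pi(c)).
\end{align*}
Multiply by $\lambda_im_{ij}$ and sum over $i$. The covariances add up to $\mathrm{Cov}_c(\theta_j(c),\rho_j(c))$, which is nonnegative because $\theta_j(c)$ increases with $\rho_j(c)$. By \eqref{promise},
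\[
\E_c[\theta_j(c)\pi_{ij}(c)]=\E_i[\theta_j(c_j);\,j\in\cA]\le Rm_j\bar z_i/v_j .
\]
So $F_j\theta_j\le(2R^2m_j^2/v_j)\sum_i\lambda_i(1-\pi_{ij})\bar z_i$. Since $w_j\le R^2v_j\theta_j/(2m_j)$ and $\sum_{j\in\cS_i}(1-\pi_{ij})\le r$,
\begin{equation}\label{flex}
\sum_jF_jw_j/m_j\le R^4r\,\Phi .
\end{equation}

Let $\rho_j^\circ$ be a lower quartile of $\rho_j(c)$: the modes with $\rho_j(c)\le\rho_j^\circ$ have weight at least $1/4$, and those with $\rho_j(c)\ge\rho_j^\circ$ have weight at least $3/4$. Call the pair $(i,j)$ \emph{steady} if $\pi_{ij}>3/4$ and $\rho_j\le2\rho_j^\circ$.

The pairs that are not steady send chunks to server $j$ at a total rate of at most $8F_j/m_j$. If $\rho_j\le2\rho_j^\circ$, this follows from $\pi_{ij}\le4\pi_{ij}(1-\pi_{ij})$. Otherwise, average the inequality $\sum_i\lambda_im_{ij}\pi_{ij}(1-\pi_{ij}(c))\ge(\rho_j-\rho_j(c))_+$ over $c$ to get $F_j\ge\rho_j/8\ge m_j\Lambda_j/8$. By \eqref{flex}, adding the full waiting times of all these chunks to $D$ costs at most $8R^4r\Phi$.

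Now let $(i,j)$ be steady. Since $1-\rho_j\ge(1-\rho_j^\circ)/4$, we have $\theta_j\le8\rho_j^\circ/(1-\rho_j^\circ)$. By \eqref{link} and Markov's inequality, the event
\[
\{j\in\cA,\ \rho_j(c_j)\ge\rho_j^\circ,\ z\le4\bar z_i\}
\]
has probability at least $\frac34-(1-\pi_{ij})-\frac14\ge\frac14$. On this event $\phi_j\le8R\phi_j(c_j)$. Consequently,
\[
w_j\le\tfrac12R^2\phi_jv_j\le16R^3\bar z_i,\qquad
\phi_jb_j(4\bar z_i)\le32R\,\E_i[\phi_j(c_j)b_j(z);\,j\in\cA].
\]
Apply Lemma~\ref{split} with $h=4R\bar z_i$ and $t=64R^3\bar z_i$, noting that $\E W_j''\le\frac12R^2\phi_jb_j(4\bar z_i)$. The expected maximum of $W_j$ over the steady servers of a request is then at most $64R^3\bar z_i\ln2k+16R^3\E_i\ell$. Adding the request's own service time and summing over files proves the lemma.
\end{IEEEproof}

Theorem~\ref{main} follows from Lemmas~\ref{relax}, \ref{sqrt} and~\ref{parity}. The program has polynomial size and rational constraints. Rounding its objective coefficients upward to polynomially many digits raises the optimum by at most $D^\star$, because $D^\star\ge(\sum_i\lambda_i)\min m_{ij}$.

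\section{Proof of Theorem \ref{joint}}\label{appB}
Latency is monotone in the service times. By concavity of the logarithm, for every channel realization,
\begin{equation}\label{scale}
X_{ij}(p')\le\max\{1,p/p'\}\,X_{ij}(p).
\end{equation}

\emph{Relaxation.} Use the powers $P2^{-l}$ with $0\le l\le\lceil\log_2M\rceil$. The running time assumptions are made at these powers. Rounding a feasible allocation up to this grid uses total power at most $3P$. Solve \eqref{lp} with modes $c=(p,\phi,\omega)$, with all coefficients evaluated at power $p$, and with the extra constraint $\sum_{j,c}y_{jc}p\le3P$. Lemma~\ref{relax} gives $\Phi=\cO(D^\star_{\rm joint})$.

We filter the solution as in \cite{lv}. Let $z_i=2\bar z_i$, and condition file $i$ on $z\le z_i$, an event of probability at least $1/2$. This gives numbers $\tilde x_{ijc}\le2x_{ijc}$ with $\sum_c\tilde x_{ijc}\le1$ and $\sum_{j,c}\tilde x_{ijc}=k_i$, supported on modes with $\omega\le z_i$. Since $a_{ij}$ and $b_j$ are nonincreasing, the objective at the single levels $z_i$ is at most $2\Phi$.

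\emph{Sampling.} For each server, tile $[0,1]$ with intervals of lengths $y_{jc}$ in order of decreasing power. If $u$ lies in the interval of $c$, let $p_j(u)$ be the power of $c$ and let $x_{ij}(u)=\tilde x_{ijc}/y_{jc}\le2$. For integers $t\ge4$, draw independent points $u_{jt}$ uniformly from $[0,2^{-t}]$. Let $\nu_{jt}$ be Lebesgue measure on $[2^{-t},1]$ plus an atom of mass $2^{-t}$ at $u_{jt}$. Its mean is Lebesgue measure on $[0,1]$.

For each file $i$ we build measures $\mu_{ij}$ of mass at most one, with masses adding up to $k_i$. Call $j$ \emph{heavy} if $\int x_{ij}\,du\ge1/4$, and \emph{light} otherwise. Select all heavy servers, or $k_i$ of them if there are more. For a selected server, let $\mu_{ij}$ be $x_{ij}\,du$ restricted to $[1/16,1]$ and normalized to mass one. The normalizing factor is at most $8$. If this supplies $k_i$ servers, set $t_i=4$ and let the other measures be zero.

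Otherwise $k'\ge1$ servers are missing, and $\sum_{j\text{ light}}\int x_{ij}\,du\ge k'$. Let $t_i$ be the first $t\ge4$ with
\[
\sum_{j\text{ light}}\int x_{ij}\,d\nu_{jt}\ge k'/2 .
\]
For light $j$, let $\mu_{ij}$ be $x_{ij}\,d\nu_{jt_i}$ times a common factor, at most $2$, that makes their total mass $k'$. Each of them has mass at most $2(\frac14+\frac18)<1$.

The atoms contribute independent terms in $[0,2^{1-t}]$ to the last sum. The Chernoff bound thus gives $\Pb(t_i>t)\le\exp(-2^{t-4})$, so $\E16^{t_i}=\cO(1)$. Also $\mu_{ij}\le8x_{ij}\,d\nu_{jt_i}$, and the event $\{t_i\ge t\}$ is independent of round $t$. Hence
\begin{equation}\label{mean}
\E\big[16^{t_i}\mu_{ij}\big]\le\sum_{t\ge4}16^t\,\Pb(t_i\ge t)\,8x_{ij}\,du=\cO(1)\,x_{ij}\,du .
\end{equation}

Let $g$ be any of $m_{ij}(p)$, $1/\phi$ and $v_{ij}(p)/\omega$. By \eqref{cap}, $\sum_i\lambda_ix_{ij}(u)g\le2$ for every $u$. All the $\nu_{jt}$ are dominated by one measure of mass $9/8$, namely Lebesgue measure plus all the atoms. Therefore, in every outcome,
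\begin{equation}\label{sure}
\sum_i\lambda_i\int g\,d\mu_{ij}\le18 .
\end{equation}

\emph{Powers.} Define
\[
\hat p_j=\sum_{t=4}^{\max_it_i}4^{-t}p_j(u_{jt})+\sum_i\lambda_i\int p\,m_{ij}(p)\,d\mu_{ij}.
\]
Since $\E p_j(u_{jt})\le2^t\int p_j\,du$, \eqref{mean} and \eqref{cap} give $\E\sum_j\hat p_j=\cO(P)$. By the ordering of the modes and the first term of $\hat p_j$, every power in the support of $\mu_{ij}$ is at most $4^{t_i}\hat p_j$. By \eqref{scale}, moving to $\hat p_j$ multiplies those service times by at most $4^{t_i}$. By \eqref{scale}, \eqref{sure} and the second term of $\hat p_j$,
\[
\sum_i\lambda_i\int m_{ij}(\hat p_j)\,d\mu_{ij}\le\sum_i\lambda_i\int\Big(1+\frac p{\hat p_j}\Big)m_{ij}(p)\,d\mu_{ij}\le19 .
\]

\emph{Return to given powers.} At the powers $\hat p_j$, give file $i$ the single level $16^{t_i}z_i$, and move the mass of $\mu_{ij}$ on $(p,\phi,\omega)$ to the mode $(\phi,16^{t_i}\omega)$. Then \eqref{route} holds. The inequalities in \eqref{cap} hold for shares $y_{jc}$ that add up to $19+18+18=55$. The objective is at most
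\[
\sum_i\lambda_i16^{t_i}\Big(z_i+\sum_j\int\big(a_{ij}(z_i)+\phi b_j(z_i)\big)\,d\mu_{ij}\Big),
\]
where the coefficients are taken at the original powers $p$. By \eqref{mean}, this bound has mean $\cO(\Phi)$. For a large absolute constant $C$, with probability at least $1/2$ it is at most $C\Phi$ and also $\sum_j\hat p_j\le CP$. Both conditions can be checked, and we repeat the sampling until they hold.

Multiply the bandwidths and each $\phi$ by $55$, and divide $z$, $\omega$ and $y$ by $55$. Now \eqref{cap} holds exactly and the objective has decreased. Lemma~\ref{sqrt} gives $D=\cO(R\sqrt k)\Phi$. Finally divide the powers by $C$ and multiply the bandwidths by $C$. By \eqref{scale} no service time increases, which proves the theorem with $\beta=55C$.

\section{Proof of Theorem \ref{fading}}\label{appC}
In this appendix and the next, the lower bounds on $D$ use only $T_i(\cA)\ge\max_{j\in\cA}(w_j+m_{ij})$. This quantity can be evaluated for an explicit policy. The gaps therefore apply to algorithms that output policies as well as to those that estimate the optimum.

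We use the following result \cite{feige}. There is $\epsilon>0$ such that, for 3-CNF formulas in which every variable occurs in exactly five clauses, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least an $\epsilon$ fraction of the clauses. By taking disjoint copies, assume that $k$ divides the number $n$ of variables.

\emph{Construction.} Let $Y$ equal $k$ with probability $1/k$ and $1$ otherwise. Then $\E Y\le2$ and $k\le\E Y^2\le2k$. Put $\delta=\sqrt{(\ln2k)/k}\le1$. There is one server for each of the $2n$ literals, and there are two kinds of files.
\begin{itemize}
\item Each clause has a \emph{small} file replicated on its literals. Each variable also has a small file replicated on its two literals. Small files have $k_i=1$, rate $\delta/48$ and service law $Y$.
\item The variables are split into groups of $k$. Each group has a \emph{large} file, stored on its $2k$ literals with a $(2k,k)$ code. Large files have rate $1/(8R)$ and service law $RY$.
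\end{itemize}
Each server stores at most six small files and exactly one large file.

\emph{Satisfiable formulas.} Send small files to true literals and large files to false literals. Every load is at most $1/4$. A true literal has $w_j\le\delta k/6$, so the $8n/3$ small files contribute $\cO(n\delta(2+\delta k))=\cO(n\ln2k)$ to $D$. A false literal has $w_j\le Rk/6$. Lemma~\ref{split} with $h=t=Rk$ has $W_j''=0$, and it bounds the latency of a large file by $Rk(1+\ln2k)$. There are $n/k$ large files, so $D^\star=\cO(n\ln2k)$.

\emph{Far from satisfiable formulas.} Fix a stable policy and put $\eta=\epsilon/240$. Call a literal \emph{free} if its large file uses it with probability below $\eta$. A literal that is not free has
\begin{equation}\label{blocked}
w_j\ge\frac\eta{8R}\cdot\frac{R^2k}2=\frac{\eta Rk}{16}.
\end{equation}
The probabilities with which the large files skip their servers add up to $n$. So at most $n/(1-\eta)\le(1+2\eta)n$ literals are free. If $N_0$ variables have no free literal and $N_2$ have two, it follows that $N_2\le N_0+2\eta n$.

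Let $N_{\rm cl}$ clauses have no free literal. Assign each variable so that one of its free literals, if it has any, is true. At most $N_{\rm cl}+5N_2$ clauses are violated, so $N_{\rm cl}+5N_0+10\eta n\ge\epsilon n$. Thus $N_{\rm cl}+N_0\ge\epsilon n/10$ small files have no free server. By \eqref{blocked},
\[
D=\Omega(n\delta Rk)=\Omega\big(nR\sqrt{k\ln2k}\big).
\]
The ratio between the two cases is $\Omega(R\sqrt{k/\ln2k})$.

\emph{The joint problem.} Take $L=B_j=1$ and $P=2n$, with gains $1/Y$ for small files and $1/(RY)$ for large files. The near--far ratio is $R$ at every power. At unit powers the service times are at most those above, so the bound for satisfiable formulas persists.

In any feasible allocation, at most $2\eta n$ servers have power above $1/\eta$. They store at most $12\eta n=\epsilon n/20$ small files. At all other servers, even with bandwidth $\beta$, the service times are at least $\eta\ln2/\beta$ times those above. Hence at least $\epsilon n/20$ small files wait $\Omega(Rk/\beta^2)$ at each of their servers, and the gap shrinks by only a factor $\cO(\beta^2)$.

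\section{Proof of Theorem \ref{expo}}\label{appD}
We may assume that $k$ is large. Choose a prime $q\ge7$ with $k/8\le q^3\le k$.

We use the theorem of Chan \cite{chan}. Let $\mathcal C$ be a proper subgroup of $G^d$, where $G$ is a finite abelian group and $d\ge3$. Suppose that a uniform element of $\mathcal C$ has uniform, pairwise independent coordinates. Consider systems of constraints, each requiring the values of $d$ distinct variables to lie in a given coset of $\mathcal C$. For every $\epsilon>0$, it is NP-hard to distinguish systems in which a fraction $1-\epsilon$ of the constraints can be satisfied from those in which at most a fraction $|\mathcal C|/|G|^d+\epsilon$ can.

Take $G=\mathbb F_q$, $d=q$ and $\mathcal C=\{(\alpha+\alpha'l)_{l\in\mathbb F_q}:\alpha,\alpha'\in\mathbb F_q\}$. Each constraint has $q^2$ satisfying tuples. It is NP-hard to distinguish a satisfiable fraction of at least $1-1/q$ from one of at most $2q^{2-q}$. Let the system have $J$ constraints.

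\emph{Construction.} A variable $v$ that occurs in $d_v$ constraints receives $d_v$ \emph{blocks}, so there are $qJ$ blocks. A block of $v$ contains $q^2$ servers labeled $(v,\alpha)$ for each $\alpha\in\mathbb F_q$, all with service rate $1+q^{-2}$. There is also a \emph{pool} of $q$ servers, each with service rate $(q^4-q^2+q)J$.
\begin{itemize}
\item Each block stores a \emph{background} file of rate $1$ with a $(q^3,q^3-q^2)$ code.
\item For each constraint on variables $(v_l)$, each satisfying tuple $(\alpha_l)$, and each choice of one server labeled $(v_l,\alpha_l)$ for every $l$, there is a \emph{foreground} file. It is stored on the chosen servers and on the pool, with a $(2q,q)$ code. The files with the same constraint and tuple share a total rate $q^2$ equally.
\end{itemize}
The instance has polynomial size for fixed $q$, and the total foreground request rate is $q^4J$.

The \emph{slack} of a server is its service rate minus $\Lambda_j$. Subtracting the total chunk rate from the total service rate shows that the slacks add up to $2q^2J$ under every policy. In an M/M/1 queue the sojourn time is exponential with rate equal to the slack. So if $\sigma$ is the smallest slack in $\cA$, a union bound gives
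\begin{equation}\label{mm1}
1/\sigma\le T_i(\cA)\le(1+\ln k)/\sigma .
\end{equation}

\emph{Nearly satisfiable systems.} Fix a good assignment. For each constraint pick a satisfying tuple, namely the assigned one if the constraint is satisfied. Form a distribution on its satisfying tuples by putting mass $1-1/q$ on this tuple and spreading mass $1/q$ uniformly. A foreground request is read entirely from its labeled servers with the probability of its tuple, and otherwise entirely from the pool. Each pool server then has slack $qJ$.

Let $f(v,\alpha)$ be the foreground chunk rate at a server labeled $(v,\alpha)$. It is the average, over the constraints containing $v$, of the probability that the tuple gives $v$ the value $\alpha$. Hence $\sum_\alpha f(v,\alpha)=1$ and $f(v,\alpha)\ge q^{-2}$. A background request in a block of $v$ skips all servers of one label, choosing $\alpha$ with probability
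\[
f(v,\alpha)+\frac{\mathbf 1\{\alpha\text{ is assigned to }v\}-1/q}{2q}.
\]
Every labeled server now has slack at least $1/(2q^2)$, and those with assigned labels have slack at least $1/(2q)$.

Foreground requests use labeled servers at total rate $q^2J$. At most a fraction $2/q$ of them meet a label that is not assigned. By \eqref{mm1},
\[
\frac{D^\star}{1+\ln k}\le qJ\cdot2q^2+q^2J\cdot2q+2qJ\cdot2q^2+\frac{q^4J}{qJ}\le9q^3J .
\]

\emph{Far from satisfiable systems.} Fix a stable policy. At least $qJ/2$ blocks have total slack at most $4q$. Such a block receives foreground chunks at rate at least
\[
(q^3+q)-(q^3-q^2)-4q\ge q^2/2 .
\]
At most $q^2/8$ of its servers have slack $32/q$ or more, and they carry a rate of at most $q^2/4$. Call the remaining servers of these blocks \emph{tight}. Tight servers receive foreground chunks at a total rate of at least $q^3J/8$.

For an integer $t\ge1$, let $O_t$ be the set of tight servers with slack at least $1/(tq)$. A block contains at most $4tq^2$ of them. Let $o(v,\alpha)$ be the fraction of the servers labeled $(v,\alpha)$ that lie in $O_t$. Then $\sum_\alpha o(v,\alpha)\le4t$.

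Assign the variables independently, giving $v$ the value $\alpha$ with probability proportional to $1+o(v,\alpha)$. This probability is at least $(1+o(v,\alpha))/(q+4t)$. The expected fraction of satisfied constraints is at most $2q^{2-q}$. For a uniform constraint and a uniform satisfying tuple, it follows that
\[
\E\prod_l\big(1+o(v_l,\alpha_l)\big)\le2(1+4t/q)^q\le2e^{4t}.
\]
The left side equals $\E2^{N_t}$, where $N_t$ counts the servers in $O_t$ of a foreground file drawn in proportion to its rate. As $e^4<2^6$, Markov's inequality gives
\[
\Pb(N_t>7t+4\log_2q)\le2^{1-t}q^{-4}.
\]
Discard the files for which this event occurs for some $t$. Their total chunk rate is at most $2q^{-4}\cdot q^4J\cdot q\le q^3J/16$. The remaining files still send chunks to tight servers at rate at least $q^3J/16$.

Consider a request for a remaining file that reads $n'\ge1$ tight servers, and let $\sigma<32/q$ be their smallest slack. They all lie in $O_t$ for $t=\lceil1/(q\sigma)\rceil\le33/(q\sigma)$, so $n'\le7t+4\log_2q\le11t\log_2q$. By \eqref{mm1}, the latency of the request is at least
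\[
\frac1\sigma\ge\frac{qt}{33}\ge\frac{q\,n'}{363\log_2q}.
\]
Summing over requests gives $D=\Omega(q^4J/\ln q)$. The ratio between the two cases is $\Omega(q/\ln^2q)=\Omega(k^{1/3}/\ln^2k)$, which proves the theorem.

\end{document}
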